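\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\ve}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1.}\ }

\title{\Large\textbf{A Two-Thirds Law at the Debt Ceiling, and Multiple Equilibria,\\ in a Debt Management Game with Small Volatility}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the debt management game of Bressan, Marigonda, Nguyen and Palladino when income has a positive growth rate and a small volatility $\sigma$. Suppose that, as $\sigma\to0$, equilibrium bond prices converge to a limit which equals one below an interior debt ceiling and jumps down there. Suppose also that the borrower's income is more than enough to stabilize the debt just above the ceiling. We prove that the credit spread below the ceiling is then asymptotic to a multiple of $\sigma^{2/3}$, explicit up to one universal constant. The bankruptcy time, multiplied by $\sigma^{2/3}$, converges in law to an exponential variable. For an open set of data these conclusions hold for all equilibria.

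We also show that noise does not restore uniqueness. For every admissible cost function, every bankruptcy threshold that is sustainable at the risk-free rate, and every small $\sigma$, there are at least $c\,\sigma^{-2/3}$ equilibria for an open set of bankruptcy costs and recovery rates. This set depends on $\sigma$, and its recovery rates are close to one.
\end{abstract}

\section{Introduction}

A borrower with random income finances a debt by selling long-term bonds to competitive, risk-neutral lenders. In the model of Bressan, Marigonda, Nguyen and Palladino \cite{BMNP}, which builds on \cite{NT}, income is a geometric Brownian motion with growth rate $\mu$ and volatility $\sigma$. Bonds carry the interest rate $r$ and are amortized at rate $\lambda$. Spending a fraction $u$ of income on the debt costs the borrower $L(u)$ per unit time. When the debt-to-income ratio $x$ reaches a threshold $x^*$, the borrower pays a bankruptcy cost $B$ and the lenders recover a fraction $\theta$ of their capital. An equilibrium consists of a repayment policy and a bond price $p(x)$, each determined by the other.

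For $\sigma>0$, the existence of an equilibrium is proved in \cite{BMNP} by a fixed point argument. For $\sigma=0$, the same paper constructs an equilibrium with a \emph{debt ceiling} $\bar x$. A debt starting below $\bar x$ rises to $\bar x$ and stays there, so that bonds are riskless. A debt starting above $\bar x$ leads to bankruptcy in finite time.

This leaves two basic questions. How safe is the debt below the ceiling when $\sigma$ is small but positive? And is the stochastic equilibrium unique? For a diffusion held back by a fixed restoring drift, escape takes a time of order $e^{c/\sigma^2}$ \cite{FW}. Here the drift is part of the equilibrium, and the answer is very different.

Assume $r>\mu>0$, and let $L$ satisfy the hypotheses of \cite{BMNP}. We prove the following.

\begin{itemize}
\item Suppose that, as $\sigma\to0$, equilibrium prices converge to a limit which equals $1$ below $\bar x\in\,]0,x^*[$ and drops to $p_+<1$ just above it. Suppose that $(r+\lambda)\bar x-(\lambda+\mu)p_+\bar x<1$. Then the yield spread at $x\in\,]0,\bar x[$ is asymptotic to $\Gamma\,e^{-(r+\lambda)\tau(x)}\sigma^{2/3}$. Here $\tau(x)$ is the deterministic time needed to reach the ceiling, and
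\begin{equation}\label{Gamma}
\Gamma~=~k^*\,\frac{\mu}{\lambda+\mu}\left(\frac{\mu\,L'(\bar u)}{2\bar x\,L''(\bar u)}\right)^{1/3},\qquad \bar u=(r-\mu)\bar x,
\end{equation}
where $k^*\in\,]0,3/4]$ is a universal constant. The bankruptcy time, multiplied by $\sigma^{2/3}$, converges in law to an exponential variable with rate $\Gamma/(1-p_+)$ (Theorem~\ref{t:law}). These conclusions hold for all equilibria if the largest debt worth servicing forever is below $x^*$ and at most $1/(r+\lambda)$, and $\theta$ is small (Corollary~\ref{c:all}).

\item Let $(r-\mu)x^*<1$. For every small $\sigma$ there is a nonempty open set of pairs $(B,\theta)$ for which the game has at least $c\,\sigma^{-2/3}$ equilibria (Theorem~\ref{t:many}). This set depends on $\sigma$, and $1-\theta$ is of order $\sigma^{2/3}$ on it.
\end{itemize}

Notice that $B$, $\theta$ and $x^*$ enter \eqref{Gamma} only through the position of the ceiling. For a given ceiling, a larger drop in price makes a crisis proportionally less frequent and leaves the spread unchanged.

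Both results come from one system of three ODEs, which describes a layer of width $\sigma^{4/3}$ around the ceiling. Its only parameter $k$ is the rescaled spread. If $k<k^*$, the borrower's marginal cost becomes unbounded. If $k>k^*$, the solution is trapped and the price cannot jump. This forces $k=k^*$ in the first result. In a range of values $k>k^*$ the trapped solutions oscillate, and counting oscillations gives the second.

Section~2 recalls the model. Section~3 analyzes the layer system and defines $k^*$. Sections~4 and~5 study the limit $\sigma\to0$, away from the ceiling and near it. The main theorems are proved in Sections~6 and~7.

The closest earlier work is by Bressan and Jiang \cite{BJ}. In a related model with an instantaneous bankruptcy risk, they interpret vanishing viscosity limits as deterministic equilibria. Our first result concerns the risk that disappears in such a limit. Existence theorems with currency devaluation are in \cite{CGN,MN}. In the economics literature, uniqueness with one-period bonds is proved in \cite{AR}, multiplicity with long-term bonds appears in \cite{AA,LW}, and a risk-neutral borrower is treated in \cite{DHT}. In a different model, Mele \cite{M} finds default premia that persist when exogenous risk is very small. We know of no earlier version of the law \eqref{Gamma}, or of a lower bound on the number of equilibria of this game that diverges as $\sigma\to0$.

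Several classical ideas are used. Lemma~\ref{l:order} adapts Hirsch's non-ordering principle for competitive systems \cite{H}. Lemma~\ref{l:reg} is a form of Tikhonov's theorem \cite{T}. Lemma~\ref{l:comp} follows the blow-up method of \cite{GS}. Exponential exit laws for a fixed drift are proved in \cite{D}.

\section{The model and its deterministic limit}

Fix $r>\mu>0$, $\lambda\ge0$, $x^*>0$, $B>0$ and $0<\theta<1$. As in \cite{BMNP}, we assume

\medskip\noindent\textbf{(A)} \emph{$L\in\mathcal C^2([0,1[)$, $L(0)=0$, $L'>0$, $L''>0$, and $L(u)\to+\infty$ as $u\to1$.}\medskip

\noindent We set $L(u)=+\infty$ for $u\ge1$, and
\[
\rho=r+\lambda,\qquad \ve(x)=\frac{\sigma^2x^2}{2},\qquad u^\sharp(x,p)=\rho x-(\lambda+\mu-\sigma^2)px .
\]
The debt-to-income ratio satisfies
\[
dx=\frac{u^\sharp(x,p(x))-u}{p(x)}\,dt-\sigma x\,d\mathcal W,
\]
where $\mathcal W$ is a Brownian motion. Let $T_b$ be the time at which it reaches $x^*$. The borrower minimizes $E\big[\int_0^{T_b}e^{-rt}L(u)\,dt+e^{-rT_b}B\big]$, and bonds trade at the price $p(x)=1-(1-\theta)E_x[e^{-\rho T_b}]$. Their yield exceeds $r$ by the \emph{spread} $\rho(1-p)/p$. With
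\[
H(x,\xi,p)=\min_{\omega\in[0,1]}\Big\{L(\omega)+\frac{\xi}{p}\big(u^\sharp(x,p)-\omega\big)\Big\},
\]
the value function and the price solve
\begin{equation}\label{sys}
rV=H(x,V',p)+\ve V'',\qquad \rho(p-1)=H_\xi(x,V',p)\,p'+\ve p'' .
\end{equation}

\begin{definition}
An \emph{equilibrium} is a solution of \eqref{sys}, continuous on $[0,x^*]$ and $\mathcal C^2$ for $x>0$, with $V$ nondecreasing, $p$ nonincreasing, and
\[
V(0)=0,\quad p(0)=1,\qquad V(x^*)=B,\quad p(x^*)=\theta .
\]
\end{definition}

Equilibria exist for every $\sigma>0$ \cite[Theorem 3.1]{BMNP}. The function $H$ is concave in $\xi$ and has locally Lipschitz first derivatives. If $0<u^\sharp<1$, its maximum in $\xi$ is $H^{\max}=L(u^\sharp)$, attained only at $\xi^\sharp=pL'(u^\sharp)$. If $u^\sharp\ge1$, it increases to $H^{\max}=+\infty$.

Along a solution of \eqref{sys} we write $u$ for the minimizer in $H$, and
\[
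\xi=V',\quad z=1-p,\quad q=z',\quad P=\ve q,\quad b=H_\xi=\frac{u^\sharp-u}{p},\quad D=H^{\max}-rV .
\]
Thus $b$ is the equilibrium drift. It is bounded as long as $x$ and $1/p$ are. We have
\begin{equation}\label{first}
\ve\xi'=rV-H,\qquad \ve q'=\rho z-bq,\qquad P'=\rho z+(\ve'-b)q .
\end{equation}
Call a solution \emph{monotone} if $V,\xi\ge0$ and $z,q>0$. By \eqref{first}, every equilibrium is monotone for $x>0$. A monotone solution can be prolonged to the right, and remains monotone, as long as $p$ stays away from zero.

In all limit equations, $H,u^\sharp,\xi^\sharp$ and $H^{\max}$ are evaluated at $\sigma=0$. On
\[
\Omega=\big\{(x,v,p)\,;\ x>0,\ 0<p\le1,\ 0\le rv<H^{\max}(x,p)\big\},
\]
let $F^-(x,v,p)$ be the root $\xi$ of $H=rv$ at which $H_\xi>0$. The \emph{reduced system} is
\begin{equation}\label{red}
V'=F^-(x,V,p),\qquad p'=-\frac{\rho(1-p)}{H_\xi(x,F^-,p)} .
\end{equation}
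Its right-hand side is locally Lipschitz on $\Omega$. When $(x^*,B,\theta)\in\Omega$, we denote by $(V_B,p_B)$ the maximal backward solution in $\Omega$ through this point.

The cost of keeping a riskless debt constant forever is $W(x)=L((r-\mu)x)/r=H^{\max}(x,1)/r$. Since $\mu>0$,
\begin{equation}\label{Wp}
W'(x)=\frac{r-\mu}{r}\,\xi^\sharp(x,1)<\xi^\sharp(x,1).
\end{equation}
Hence, for each $0<\bar x<1/(r-\mu)$, there is a function $\overline V$ such that
\[
\overline V'=F^-(x,\overline V,1)\ \text{ and }\ 0<\overline V<W\ \text{ on }\ ]0,\bar x[\,,\qquad \overline V(\bar x)=W(\bar x);
\]
see \cite[Section 4]{BMNP}. As $F^-$ increases with $v$, the gap between two solutions of this ODE is nondecreasing. In particular $\overline V$ is unique.

Let $\bar b=H_\xi(x,\overline V',1)>0$ and $\bar u=(r-\mu)\bar x$. Differentiating $r\overline V=H$ gives $\bar b\,\overline V''=\mu\overline V'$. The time needed to reach $\bar x$ is therefore
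\begin{equation}\label{tau}
\tau(x)=\int_x^{\bar x}\frac{dx'}{\bar b(x')}=\frac1\mu\ln\frac{L'(\bar u)}{\overline V'(x)}<\infty .
\end{equation}

Below, $C$ and $c$ are positive constants independent of $\sigma$. Along sequences $\sigma_n\to0$ we often omit the index $n$, and estimates are meant for large $n$.

\section{The layer system}

For a constant $k\ge0$, consider
\begin{equation}\label{lay}
\beta'=d-\frac{\beta^2}{2},\qquad d'=Q-1,\qquad Q'=k-\beta Q ,
\end{equation}
with independent variable $y$. In Section~5, $\beta,d,Q,k$ will be rescaled versions of $b,D,q,z$. Setting $S=-\beta'=\beta^2/2-d$ and $w=\exp\int\beta\,dy$, one finds
\begin{equation}\label{ident}
S'=1-Q-\beta S,\qquad (wS)'=w(1-Q),\qquad (wQ)'=kw .
\end{equation}

A maximal solution is \emph{ancient} if it is defined near $-\infty$ and $Q\ge0$. If $k>0$, then in fact $Q>0$. An ancient solution is \emph{incoming} if $\liminf_{y\to-\infty}\beta>k$.

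We shall use, up to scaling, an elementary Riccati estimate. If $Z'\le M^2-Z^2$ on $[y_0-1,y_1]$, with $M\ge0$, then
\begin{equation}\label{ric}
\min\{Z(y_1),-M\}\le Z\le M+1\qquad\text{on }[y_0,y_1].
\end{equation}
On an ancient solution $d'\ge-1$, so $d\le C+|y|$ near $-\infty$. Moreover $d$ cannot tend to $-\infty$ there, since $\beta'\le-1-\beta^2/2$ has no solution on a half-line. Therefore
\begin{equation}\label{anc}
\beta=O(|y|^{1/2})\ \text{ as }y\to-\infty,\qquad \liminf_{y\to-\infty}Q\le1 .
\end{equation}

\begin{lemma}\label{l:inc}
Incoming solutions exist for every $k\ge0$. On each of them, $\beta\to+\infty$ and $\beta Q\to k$ as $y\to-\infty$. As long as $\beta>k$, one has
\begin{equation}\label{incb}
0<\beta S\le1,\qquad \beta Q\le k .
\end{equation}
Call \emph{first descent} the maximal interval $]-\infty,y_1[$ on which $S>0$, and let $\beta_{\min}\ge-\infty$ be the infimum of $\beta$ there. Then $\beta_{\min}\le k$. If $k>0$, then $Q'>0$ on the first descent.
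\end{lemma}

\begin{proof}
\step1 Suppose $\beta\ge A>k$ on $]-\infty,y_0]$. A value $Q>k/A$ would grow exponentially backward, against \eqref{anc}. So $Q\le k/A<1$, and $d\to+\infty$ as $y\to-\infty$.

If $S(y)\le0$ for some $y\le y_0$, then $S<0$ to the left of $y$, by \eqref{ident}. There $\beta$ would be bounded while $\beta'\to+\infty$, which is absurd. Hence $S>0$ and $\beta^2>2d\to\infty$. Taking $A=\beta(y)$ gives $\beta Q\le k$. If $\beta S>1$ somewhere, then $S$ grows exponentially backward, against \eqref{anc}. This proves \eqref{incb}.

While $\beta\ge A$ we have $d'\le k/A-1<0$ and $d\ge-1/A$. Thus $\beta$ falls below $A$, and $\beta_{\min}\le k$.

\step2 We have $(\beta Q)'=\beta(k-\beta Q)-SQ$, with $SQ\to0$ at $-\infty$. Given $\eta>0$, if $\beta Q\le k-\eta$ at a very negative $y$, then $(\beta Q)'\ge1$ to its left, contradicting $Q\ge0$. So $\beta Q\to k$.

For $k>0$, $(wQ')'=wSQ>0$ on the first descent. If $Q'(y)\le0$, then $Q'<0$ to the left of $y$, contradicting $Q(-\infty)=0$.

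\step3 Fix $A>k$. The set $\{0\le\beta S\le1,\ 0\le\beta Q\le k\}$ is positively invariant while $\beta\ge A$. A solution starting in it at $\beta=n$ reaches $\beta=A$ in finite time. Translate this time to $y=0$. Then $A^2\le\beta^2\le A^2+2|y|$ for $y\le0$, and a subsequence converges to an incoming solution as $n\to\infty$.
\end{proof}

\begin{lemma}\label{l:order}
Let $(\beta_i,d_i,Q_i)$, $i=1,2$, be ancient solutions with parameters $0<k_1\le k_2$. If $\beta_2\le\beta_1$, $d_2\ge d_1$ and $Q_2\le Q_1$ at $y=0$, then $k_1=k_2$ and the solutions coincide.
\end{lemma}

\begin{proof}
The differences $(e_1,e_2,e_3)=(\beta_1-\beta_2,\ d_2-d_1,\ Q_1-Q_2)$ satisfy
\[
e_1'=-e_2-\tfrac12(\beta_1+\beta_2)e_1,\qquad e_2'=-e_3,\qquad e_3'=-(k_2-k_1)-Q_1e_1-\beta_2e_3 .
\]
In backward time this system is cooperative and irreducible. If the conclusion fails, all $e_i$ are positive for $y<0$. Then $\sqrt{w_1w_2}\,e_1$ is decreasing, so $1/e_1\le C\sqrt{w_1w_2}$ for $y\le-1$. By the last identity in \eqref{ident}, each $w_i$ is integrable at $-\infty$. Hence so is $1/e_1$, contradicting \eqref{anc}.
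\end{proof}

\begin{lemma}\label{l:cmp}
Let $0<k_1<k_2$. Write the first descent of an incoming solution with parameter $k_1$ as a graph $d=\hat d(\beta)$, $Q=\hat Q(\beta)$ over $\beta>\beta_{\min}$. Then every ancient solution with parameter $k_2$ lies in
\[
\mathcal R=\big\{\beta>\beta_{\min},\ \ d>\hat d(\beta),\ \ Q>\hat Q(\beta)\big\}.
\]
\end{lemma}

\begin{proof}
Use the indices $1,2$ for the two solutions, and let $\hat S=\beta^2/2-\hat d$. By Lemma~\ref{l:order}, the inequalities $\beta_2>\beta_{\min}$ and $d_2\ge\hat d(\beta_2)$ imply $Q_2>\hat Q(\beta_2)$.

\step1 We show that the second solution is in $\mathcal R$ at arbitrarily negative times. If $\beta_2\le k_1$ near $-\infty$, then $Q_2'\ge k_2-k_1Q_2$ and $Q_2\ge0$ force $Q_2\ge k_2/k_1$, against \eqref{anc}. So $\beta_2>k_1\ge\beta_{\min}$ at arbitrarily negative times.

If our assertion fails, then $S_2\ge\hat S(\beta_2)>0$ at all such times near $-\infty$. It follows that $\beta_2\to+\infty$, so the second solution is incoming. By Lemma~\ref{l:inc}, $\hat Q<Q_2<1$ for large $\beta$. With $\beta$ as independent variable,
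\[
\frac{d}{d\beta}(S_2-\hat S)=\frac{1-\hat Q}{\hat S}-\frac{1-Q_2}{S_2}>0 .
\]
This is incompatible with $0\le S_2-\hat S\le1/\beta$.

\step2 Suppose the solution later leaves $\mathcal R$, for the first time at $y_2$. If $\beta_2(y_2)>\beta_{\min}$, then $d_2=\hat d(\beta_2)$ and $(d_2-\hat d(\beta_2))'=Q_2-\hat Q>0$ at $y_2$. This is impossible.

If $\beta_2(y_2)=\beta_{\min}$, compare $\beta_2'>-\hat S(\beta_2)$ with $\beta_1'=-\hat S(\beta_1)$. The first descent must end at a finite time $y_1$, and
\[
\beta_{\min}<\beta_2(y_2-s)<\beta_1(y_1-s)\qquad\text{for small }s>0 .
\]
Since $\beta_1'(y_1)=0$, we get $\beta_2'(y_2)=0$ and $\beta_2''(y_2)\le\beta_1''(y_1)$. These relations say that $d_2(y_2)=d_1(y_1)$ and $Q_2(y_2)\le Q_1(y_1)$, contradicting Lemma~\ref{l:order}.
\end{proof}

The constant in \eqref{Gamma} is
\begin{equation}\label{kstar}
k^*~=~\sup\big\{k\ge0\,;\ \text{some incoming solution of \eqref{lay} has }\beta_{\min}=-\infty\big\}.
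\end{equation}

Writing $t=-\beta$, define the \emph{escape region}
\[
\mathcal E=\big\{t\ge10^3,\ \ d\le t^{3/2},\ \ 0\le Q\le\tfrac12t^{5/2},\ \ 0\le k\le t\big\}.
\]
A curve with $Q,k\ge0$ cannot leave $\mathcal E$ if, while in $\mathcal E$, it satisfies
\begin{equation}\label{esc}
t'\ge0.45\,t^2,\qquad d'\le1.01\,Q,\qquad Q'\le1.01\,(k+tQ),\qquad k'\le0.4\,t^2 .
\end{equation}
Indeed, on the face $d=t^{3/2}$ one has $d'\le0.505\,t^{5/2}<(t^{3/2})'$. On the face $Q=t^{5/2}/2$ one has $Q'/Q\le1.02\,t<\frac52t'/t$. On the face $k=t$ one has $k'<t'$. Solutions of \eqref{lay} satisfy \eqref{esc} in $\mathcal E$.

\begin{theorem}\label{t:layer}
One has $0<k^*\le3/4$. Moreover:
\begin{itemize}
\item[(i)] For each $k_1>k^*$ there is $T>0$ such that every ancient solution with $k\ge k_1$ satisfies $\beta>-T$ and $d>-T$.
\item[(ii)] If $0\le k<k^*$, every incoming solution reaches a point of $\mathcal E$ where $t>10^3$ and the three upper bounds are strict.
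\end{itemize}
\end{theorem}

\begin{proof}
\step1 If $k=0$, an incoming solution has $Q\equiv0$, $d'=-1$ and $S>0$. Thus $\beta\to-\infty$ in finite time, with $d$ bounded, and the conclusion of (ii) holds.

Take incoming solutions with $0<k_n\to0$, normalized by $\beta(0)=1$ on the first descent. By \eqref{incb}, a subsequence converges to an incoming solution with $k=0$. For large $n$ they therefore enter $\mathcal E$ during their first descent. By \eqref{esc}, they have $\beta_{\min}=-\infty$. Hence $k^*>0$.

\step2 Let $k>0$ and $\beta_{\min}=-\infty$. For $t>0$ we have $Q'\ge k$, so $d$ is bounded below and $S\le t^2/2+C$. From $d\ln w/dt=-t/S$ we get $w=O(t^{-2})$. Since $wQ$ increases, $Q\to\infty$. Also $w$ is integrable in $y$, and both $w$ and $w\beta$ vanish at the two ends of the interval of existence.

Normalize $\int w\,dy=1$, and set $M(y)=\int_{-\infty}^yw$ and $I=\int M\,dy$. By \eqref{ident},
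\[
wQ=kM,\qquad 0<wS=M-k\int_{-\infty}^yM .
\]
Hence $kI\le1$. Since $(w\beta)'=w\beta^2-wS$, we also get $\int w\beta^2=\int wS\le I$. The Cauchy--Schwarz inequality yields
\[
\int w^2=\int\Big(\frac12-M\Big)\beta w\le\Big(\frac I{12}\Big)^{1/2},\qquad
\frac49=\Big(\int\sqrt M\,w\Big)^2\le I\int w^2 .
\]
Thus $I\ge4/3$ and $k\le3/4$.

\step3 To prove (i), apply Lemma~\ref{l:cmp} to an incoming solution with parameter in $]k^*,k_1[$. It has $\beta_{\min}>-\infty$. On its first descent $d$ is convex in $y$. It cannot tend to $-\infty$, because $d'\ge-1$ and $\beta'\le d$. So $\hat d$ is bounded below.

\step4 To prove (ii), take an incoming solution with parameter $0<k_1<k^*$. Take a second one, with parameter $k_2>k_1$ and $\beta_{\min}=-\infty$. By Lemma~\ref{l:cmp}, the first also has $\beta_{\min}=-\infty$, and $0<S_2<S_1$, $Q_2>Q_1$ as functions of $t$.

Fix $t_0>0$ with $Q_1(t_0)>1$, and normalize $w_i(t_0)=1$. Then $w_2\le w_1\le1$ for $t\ge t_0$. The functions $\omega_i=w_i(Q_i-1)$ satisfy $d\omega_i=-(1+k_i/t)\,dw_i$, so that
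\[
\omega_i(t)=Q_i(t_0)-1+\Big(1+\frac{k_i}t\Big)(1-w_i(t))+k_i\int_{t_0}^t\frac{1-w_i(s)}{s^2}\,ds .
\]
Hence $0<\omega_1\le\omega_2\le C$. Since $d(w_iS_i)/dt=-\omega_i/S_i$, the positive function $w_1S_1-w_2S_2$ is nondecreasing. Therefore $w_1S_1\ge c$, and $(Q_1-1)/S_1=\omega_1/(w_1S_1)$ is bounded. This quotient is the derivative of $d_1$ with respect to $t$. We conclude that $d_1=O(t)$ and $Q_1=O(t^2)$, which proves (ii).
\end{proof}

\section{Convergence away from the ceiling}

Let $(V_n,p_n)$ be monotone solutions of \eqref{sys}, with $\sigma_n\to0$. Suppose that $x_n\to x_0>0$, that $V_n(x_n)\to v$, and that $(\xi,p,P)(x_n)$ converges, with a positive limit for $p$. In the variable $s=(x-x_n)/\ve(x_n)$, the functions $\xi,p,P$ then converge to a solution of the \emph{fast system}
\begin{equation}\label{fast}
\xi_s=rv-H(x_0,\xi,p),\qquad p_s=-P,\qquad P_s=-H_\xi(x_0,\xi,p)\,P .
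\end{equation}

\begin{lemma}\label{l:reg}
Let $(V,p)$ solve \eqref{red} on $[x_0,x_1]$, with graph in $\Omega$. Assume $x_n\to x_0$ and $(V_n,p_n)(x_n)\to(V,p)(x_0)$. Assume also that
\[
\xi_n(x_n)\le C,\qquad \liminf b_n(x_n)\ge0,\qquad P_n(x_n)\to0 .
\]
Then $(V_n,p_n)\to(V,p)$ in $\mathcal C^1$ on compact subsets of $]x_0,x_1]$.
\end{lemma}

\begin{proof}
Any fast limit has $P\equiv0$, constant $p$, and $H_\xi\ge0$ at $s=0$. Thus $\xi(s)\to F^-$ as $s\to+\infty$. After moving $x_n$ by $o(1)$, we can assume that $e=\xi_n-F^-(x,V_n,p_n)$ tends to zero at $x_n$.

As long as $|e|$ is small and $(x,V_n,p_n)$ stays near the given graph, we have $b\ge c$, and \eqref{first} gives
\[
\ve P'\le C\sigma^2-cP,\qquad \ve|e|'\le C(\sigma^2+P)-c|e| .
\]
So $e\to0$ uniformly, and $q\le C+q(x_n)\exp(-c(x-x_n)/\sigma^2)$. The last term has integral $O(P(x_n))=o(1)$. Along a subsequence, $V_n,p_n,b_n$ therefore converge uniformly to continuous limits. The second equation in \eqref{first} then gives $q-\rho z/b\to0$ away from $x_0$. The limit solves \eqref{red} with the given initial data, so it equals $(V,p)$. Hence the estimates persist up to $x_1$.
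\end{proof}

\begin{lemma}\label{l:touch}
Consider an open interval on which $0<(r-\mu)x<1$. If $p_n\to1$, $V_n\to V$, and the $\xi_n$ are locally uniformly bounded, then $V<W$ on this interval.
\end{lemma}

\begin{proof}
The limit is a locally Lipschitz viscosity solution of $rV=H(x,V',1)$. The equation holds a.e., so $V\le W$. At a point of equality, $W$ touches $V$ from above, whence $rW\le H(x,W',1)$. By \eqref{Wp}, the right-hand side is smaller than $H^{\max}(x,1)=rW$.
\end{proof}

In the rest of this section, $(V_n,p_n)$ are equilibria for fixed $x^*,B,\theta$, converging pointwise to $(V,p)$. By Helly's theorem, every sequence of equilibria has such a subsequence. We set $\bar x=\sup\{x\,;\ p(x)=1\}$.

\begin{lemma}\label{l:lip}
If $0<x_0<x^*$ and $u^\sharp(x_0,p(x_0+))<1$, then the $\xi_n$ are uniformly bounded near $x_0$.
\end{lemma}

\begin{proof}
On an interval around $x_0$ we have $u^\sharp(x,p_n)\le\omega-c$ for some $\omega<1$. Hence $H\le L(\omega)-c\,\xi$. If $\xi_n>L(\omega)/c$ at a point, then $\xi_n$ increases on the rest of the interval. Since $\int\xi_n\le B$, this bounds $\xi_n$ on a smaller interval.
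\end{proof}

\begin{lemma}\label{l:safe}
If $\bar x>0$, then $W(\bar x)\le B$, and
\begin{equation}\label{HH}
(V_n,p_n)\to(\overline V,1)\quad\text{in $\mathcal C^1$ on compact subsets of }\,]0,\bar x[\,.
\end{equation}
\end{lemma}

\begin{proof}
By Lemmas~\ref{l:touch} and~\ref{l:lip}, $V<W$ on $]0,\bar x[$. Also $P_n\to0$ locally uniformly there, because $\int P_n\to0$ and $P'\le\rho z+Cz'$.

For any small $a>0$, \eqref{Wp} gives $V(a)<\int_0^a\xi^\sharp(x,1)\,dx$. So there are points $x_n\le a$, bounded away from zero, with $\xi_n(x_n)\le\xi^\sharp(x_n,1)$. Lemma~\ref{l:reg} applies at these points, along a subsequence. Thus $(V,p)$ agrees with a solution of \eqref{red} having $p\equiv1$, as long as that solution stays in $\Omega$.

It cannot leave $\Omega$ before $\bar x$, since $V<W$. It cannot be in $\Omega$ at $\bar x$, by the definition of $\bar x$ and because $p(x^*)<1$. Hence $V(\bar x-)=W(\bar x)$. As $a$ is arbitrarily small, the conclusion follows.
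\end{proof}

\begin{definition}\label{d:ceil}
The limit price $p$ has a \emph{regular ceiling} at $\bar x$ if $0<\bar x<x^*$, $p=1$ on $[0,\bar x[$, and the right limit $p_+=p(\bar x+)$ satisfies
\[
p_+<1,\qquad \rho\bar x-(\lambda+\mu)p_+\bar x<1 .
\]
\end{definition}

The last inequality says that, just above the ceiling, the debt can be held constant with less than the whole income. The next theorem gives conditions on the data under which all limits are of this kind. Let
\[
x_B=\frac{L^{-1}(rB)}{r-\mu}
\]
be the largest debt worth servicing forever, so that $W(x_B)=B$.

\begin{theorem}\label{t:ceil}
Assume $x_B<x^*$ and $\rho\,x_B\le1$.
\begin{itemize}
\item[(i)] If $\sup p_B<1$, every limit $p$ has a regular ceiling. It satisfies $V_B(\bar x)=W(\bar x)$ and $p_+=p_B(\bar x)$.
\item[(ii)] If $\theta$ is small enough, the other data being fixed, then $\sup p_B<1$ and the equation $V_B=W$ has exactly one root.
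\end{itemize}
\end{theorem}

\begin{proof}
\step1 By Lemma~\ref{l:safe}, $\bar x\le x_B<x^*$. Take $[a_1,a_2]\subset\,]\bar x,x^*[$, and let $x_n$ minimize $V_n+z_n-C_0x$ on this interval, where $C_0=2(B+1)/(a_2-a_1)$. Then $x_n\ge(a_1+a_2)/2$, and
\[
\int_x^{x_n}(\xi+q)\le C_0(x_n-x)\qquad\text{for }a_1\le x\le x_n .
\]
Along a subsequence, $(x_n,V_n(x_n),p_n(x_n))\to(x_0,v,p_0)$ with $p_0<1$. In the fast variable $s\le0$, the pair $(\xi,q)$ converges to a nonnegative solution of
\[
\xi_s=rv-H(x_0,\xi,p_0),\qquad q_s=\rho(1-p_0)-H_\xi\,q,\qquad \int_s^0(\xi+q)\le C_0|s| .
\]
The monotone function $\xi$ tends to a root $\xi_-$ of $H=rv$ as $s\to-\infty$. If $H_\xi\le0$ at $\xi_-$, then $q(0)\ge\rho(1-p_0)|s|-o(|s|)$, which is absurd. So $(x_0,v,p_0)\in\Omega$ and $\xi_-=F^-$. This root is attracting, hence $\xi\equiv F^-$, and Lemma~\ref{l:reg} applies at $x_n$.

\step2 The forward solution of \eqref{red} from $(x_0,v,p_0)$ agrees with $(V,p)$ while it stays in $\Omega$. Where $D$ is small, it satisfies $b\le C\sqrt D$, $q=\rho z/b$ and $D'\ge cq-C>0$. So it stays in $\Omega$ up to $x^*$, where it takes the values $B,\theta$. As $[a_1,a_2]$ was arbitrary, $(V,p)=(V_B,p_B)$ on $]\bar x,x^*]$.

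If $\bar x=0$, the inequality $z'=\rho z/b\ge cz/x$ would give $p_B(0+)=1$. So, in case (i), $\bar x>0$ and $p_+<1$. The ceiling is regular because $\rho\bar x\le1$. By Lemma~\ref{l:lip}, $V$ is continuous at $\bar x$. Since $(\bar x,W(\bar x),p_+)\in\Omega$, (i) follows.

\step3 Along $(V_B,p_B)$ we have $L(u)\le rV_B\le rB$, hence $V_B'\le Cp_B$. Fix a small $\eta>0$. The following bounds hold as long as $p_B\le\eta$, with constants independent of $\theta$.

First, $V_B\ge B/2$, so $L(\rho x)\ge rB/2$ and $x\ge c$. Next, Taylor's formula gives $u^\sharp-u\ge c\min\{1,\sqrt D\}$. Finally, where $D\le1$,
\[
D'\ge L'(u^\sharp)\big(\rho-(\lambda+\mu)\eta\big)-C\eta\ge c .
\]
Therefore $|(\ln p_B)'|=\rho z/(u^\sharp-u)$ has bounded integral, and $p_B\le C\theta$. For small $\theta$ this bound persists on the whole interval of existence. Then $V_B'\le C\theta<W'$, so $V_B=W$ has at most one root. It has one by (i).
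\end{proof}

\section{Rescaling at the ceiling}

In this section $0<\bar x<1/(r-\mu)$, and $(V_n,p_n)$ is any sequence of monotone solutions satisfying \eqref{HH}, with $\sigma_n\to0$. Fix $a\in\,]0,\bar x[$. Set $L_1=L'(\bar u)$, $L_2=L''(\bar u)$, $\bar\ve=\ve(\bar x)$, and
\begin{equation}\label{scales}
\delta=\Big(\frac{\mu L_1\bar\ve}{L_2}\Big)^{1/3},\qquad \ell=\frac{\bar\ve}{\delta},\qquad q_0=\frac{\mu}{(\lambda+\mu)\bar x} .
\end{equation}
Thus $\delta$ is a constant multiple of $\sigma^{2/3}$, and $\Gamma\sigma^{2/3}=k^*q_0\delta$. Define the functions
\begin{equation}\label{vars}
\beta=\frac b\delta,\qquad d=\frac{D}{L_2\delta^2},\qquad Q=\frac q{q_0},\qquad k=\frac{\rho z}{q_0\delta} .
\end{equation}

Where $|x-\bar x|+z+|b|+\sigma$ is small, $u$ is close to $\bar u$ and $L'(u)=\xi/p$. There we have
\begin{gather*}
\ve\xi'=\tfrac12L''(\tilde u)p^2b^2-D,\qquad b'=-\frac{\xi'}{p^2L''(u)}+O(1+q),\\
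D'=L'(u^\sharp)\big(\rho-(\lambda+\mu-\sigma^2)(p-xq)\big)-r\xi ,
\end{gather*}
for some $\tilde u$ between $u$ and $u^\sharp$. With respect to a variable $y=(x-x_n)/\ell$, these relations and \eqref{first} become
\begin{equation}\label{pert}
\begin{aligned}
\beta_y&=a_1d-a_2\frac{\beta^2}2+O(\delta)(1+Q),&\qquad d_y&=a_3Q-a_4,\\
Q_y&=a_5(k-\beta Q),& k_y&=c_0\,\delta\,Q .
\end{aligned}
\end{equation}
Here $c_0=\rho L_2/(\mu L_1)$, and each $a_i$ tends to $1$ as $|x-\bar x|+z+|b|+\sigma\to0$.

We also need estimates which do not require $b$ to be small. Let $\zeta=\xi^\sharp(x,p)-\xi$. Where $|x-\bar x|+z$ is small and $\xi$ is bounded, one has $H^{\max}-H\ge c\zeta^2$. Hence
\begin{equation}\label{crude}
\ve\zeta'\le D-c\zeta^2+C\ve(1+q),\qquad cq-C\le D'\le C(1+q).
\end{equation}
Moreover $b$ has the sign of $\zeta$, and $|b|\le C|\zeta|$. When $|b|$ is small, $|\zeta|\le C|b|$.

Call a sequence $x_n$ \emph{admissible} if $x_n\to\bar x$, $z_n(x_n)\to0$, and $\xi_n\le C$ on $[a,x_n]$. For such a sequence $V_n(x_n)\to W(\bar x)$, so $D(x_n)\to0$. By \eqref{first}, $P(x_n)\le P(a)+Cz(x_n)\to0$.

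\begin{lemma}\label{l:comp}
Let $x_n$ be admissible, with $b(x_n)=O(\delta)$ and $b'(x_n)\le0$. Then, along a subsequence, $k(x_n)$ tends to a finite limit. The functions $(\beta,d,Q)$ of $y=(x-x_n)/\ell$ converge locally uniformly to an ancient solution of \eqref{lay} with this parameter.
\end{lemma}

\begin{proof}
\step1 Let $\gamma$ be the value at $x_n$ of
\[
\max\big\{\delta,\ |D|^{1/2},\ (\bar\ve q)^{1/3},\ (\bar\ve z)^{1/4}\big\}.
\]
Then $\gamma\to0$. Set $I_Y=[x_n-Y\bar\ve/\gamma,\,x_n]$, and allow constants to depend on $Y$.

On $I_{Y+1}$ we have $D=o(1)$ and, by \eqref{crude}, $D\le C\gamma^2$. Let $Z=\zeta-C_1D$, with $C_1$ so large that the term $C\ve q$ in \eqref{crude} is absorbed. Then
\[
\ve Z'\le D-c\zeta^2+C\ve\le C\gamma^2-\frac c2Z^2\quad\text{on }I_{Y+1},\qquad Z(x_n)=O(\gamma).
\]
By \eqref{ric}, $|Z|\le C\gamma$ on $I_Y$. It follows that $\zeta\le C\gamma$ and $b\le C\gamma$. Hence $\ve q'\ge-C\gamma q$, and $q\le C\gamma^3/\bar\ve$ on $I_Y$. Now \eqref{crude} gives $|D|\le C\gamma^2$, and therefore $|b|\le C\gamma$. In particular \eqref{pert} holds on $I_Y$, with $a_i\to1$.

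\step2 Let $\Lambda=\gamma/\delta$. If $\Lambda$ is bounded, the conclusion follows from \eqref{pert}, by compactness for $y\le0$ and by continuous dependence for $y>0$.

Suppose $\Lambda\to\infty$. As functions of $\Lambda y\le0$, the quantities $(\beta/\Lambda,\,d/\Lambda^2,\,Q/\Lambda^3,\,k/\Lambda^4)$ converge along a subsequence to a solution of
\[
\beta'=d-\frac{\beta^2}{2},\qquad d'=Q\ge0,\qquad Q'=k-\beta Q,\qquad k'=0 .
\]
It satisfies $\beta(0)=0$, $\beta'(0)\le0$ and $(d,Q,k)(0)\ne0$. Then $d\le d(0)\le0$, so $\beta\ge0$ and $\beta'\le-\beta^2/2$ on the negative half-line. A positive value of $\beta$ would blow up backward. Hence $\beta\equiv0$, and $d=Q=k=0$, a contradiction.
\end{proof}

The function $h=q/z$ satisfies $\ve h'=\rho-bh-\ve h^2$. On compact subsets of $]0,\bar x[$ we have $h\le C/\sigma$ by \eqref{ric}, and $b\to\bar b>0$. Consequently
\begin{equation}\label{hlim}
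(\ln z_n)'\to\rho/\bar b\qquad\text{locally uniformly on }]0,\bar x[\,.
\end{equation}
The next lemma carries this up to the layer. Define the \emph{entry point}
\begin{equation}\label{entry}
\hat x_n=\inf\{x\ge a\,;\ \beta(x)\le4\ \text{ or }\ k(x)\ge1\}.
\end{equation}

\begin{lemma}\label{l:app}
Assume $\limsup k_n(x)<1$ for every $x\in\,]0,\bar x[$. Then $\hat x_n$ is admissible, $Q\le1/4$ on $[a,\hat x_n]$, and
\[
z_n(x)/z_n(\hat x_n)\to e^{-\rho\tau(x)}\qquad\text{for all }x\in\,]0,\bar x[\,.
\]
\end{lemma}

\begin{proof}
\step1 By \eqref{HH}, $\liminf\hat x_n\ge\bar x$. On $[a,\hat x_n]$ we have $z=O(\delta)$, and $\xi<\xi^\sharp$ because $b>0$. Since $\overline V(\bar x)=W(\bar x)$, Lemma~\ref{l:touch} rules out $\limsup\hat x_n>\bar x$. So $\hat x_n$ is admissible. On the same interval $\ve q'\le q_0\delta(1-4Q)$, and $Q(a)\to0$. Hence $Q\le1/4$.

\step2 On $[\bar x-\eta,\hat x_n]$ we have $D\le C\eta$, so \eqref{crude} gives $0<\zeta\le C\sqrt\eta$. Differentiating the first equation in \eqref{sys}, we obtain there, for $\eta$ small,
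\[
\ve\xi''+(b+\ve')\xi'=\frac\xi p\Big[(\mu-\sigma^2)p-\rho z-\big(b+(\lambda+\mu-\sigma^2)x\big)q\Big]\ge\frac{\mu L_1}2 .
\]
On the other hand,
\[
\ve h'+(b+\ve')h=\rho+\ve'h-\ve h^2\le\rho+\sigma^2/2 .
\]
Since $\overline V''>0$, there is a point of $[\bar x-\eta,\bar x-\eta/2]$ where $\xi'\ge c$ and $h\le C$. By comparison, $h\le C\xi'$ on $[\bar x-\eta/2,\hat x_n]$. For $x$ close to $\bar x$, this gives
\[
\limsup_{n\to\infty}\int_x^{\hat x_n}h\le C\big(L_1-\overline V'(x)\big).
\]
The right-hand side tends to zero as $x\to\bar x$. We conclude by \eqref{hlim} and \eqref{tau}.
\end{proof}

\begin{lemma}\label{l:esc}
If the limit in Lemma~\ref{l:comp} is incoming and has $k<k^*$, then the $\xi_n$ are not uniformly bounded on any neighborhood of $\bar x$.
\end{lemma}

\begin{proof}
By Theorem~\ref{t:layer}(ii), the rescaled solutions enter $\mathcal E$. In $\mathcal E$ one has $z\le C\delta t=C|b|$. Fix a small $\eta>0$. While $\delta t\le\eta$, the coefficients in \eqref{pert} satisfy $|a_i-1|\le0.01$, and $\delta(1+Q)=o(1)\,t^2$. So \eqref{esc} holds. Within a $y$-interval of length at most one, the solution reaches a point of $\mathcal E$ where $b=-\eta$.

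At this point $P=O(\delta^3t^{5/2})=O(\delta^{1/2})$. Since $dk/dt\le C\delta t^{1/2}$, also $z=O(\delta^{1/2})$. The fast limit \eqref{fast} centered here has $P\equiv0$, $p\equiv1$, and
\[
\xi_s=H^{\max}(\bar x,1)-H(\bar x,\xi,1),\qquad \xi(0)>\xi^\sharp(\bar x,1).
\]
Hence $\xi(s)\to+\infty$.
\end{proof}

\section{Dependence on the volatility}

\begin{theorem}\label{t:law}
Assume \textbf{(A)} and $r>\mu>0$. Let $(V_n,p_n)$ be equilibria for fixed $x^*,B,\theta$, with $\sigma_n\to0$. Suppose that $p_n$ converges pointwise to a function with a regular ceiling at $\bar x$. Let $\Gamma$, $\tau$ and $k^*$ be given by \eqref{Gamma}, \eqref{tau} and \eqref{kstar}. Then, for every initial debt $x_0\in\,]0,\bar x[$,
\begin{equation}\label{law1}
\lim_{n\to\infty}\frac{(r+\lambda)(1-p_n(x_0))}{\sigma_n^{2/3}}=\Gamma\,e^{-(r+\lambda)\tau(x_0)},
\end{equation}
\begin{equation}\label{law2}
\lim_{n\to\infty}\mathrm{Prob}\big\{\sigma_n^{2/3}\,T_b>t\big\}=\exp\Big(-\frac{\Gamma\,t}{1-p_+}\Big)\qquad\text{for all }t\ge0 .
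\end{equation}
\end{theorem}

\begin{proof}
It suffices to argue along subsequences, so we assume that $V_n$ converges too. By Lemmas~\ref{l:lip} and~\ref{l:safe}, \eqref{HH} holds and the $\xi_n$ are uniformly bounded near $\bar x$. Let $J=1-p_+$. The points where $z_n$ takes a value in a given compact subset of $]0,J[$ tend to $\bar x$. Regarding $P$ as a function of $z$, we have
\begin{equation}\label{Pz}
\frac{dP}{dz}=\ve'+\frac{\rho z\ve}{P}-b .
\end{equation}

\step1 \emph{The price falls steeply.} We claim that, for each small $\eta>0$,
\begin{equation}\label{steep}
P\ge c(\eta)>0\qquad\text{where }\eta\le z\le J-\eta .
\end{equation}
Otherwise $P(\tilde z_n)=e_n^2\to0$ for some $\tilde z_n\in[\eta,J-\eta]$, with $e_n>0$. Minimize $P(z)+e_n(\tilde z_n-z)$ over $[\eta/2,\tilde z_n]$. At a minimizer,
\[
\tilde z_n-z\le e_n,\qquad P\le e_n^2,\qquad dP/dz\le e_n .
\]
By \eqref{Pz}, $b\ge-e_n$ there. Along a subsequence, the corresponding values of $(x,V_n,p_n)$ tend to $(\bar x,W(\bar x),p_0)$ with $p_+<p_0<1$. This point lies in $\Omega$. Lemma~\ref{l:reg} then gives $p_+=p_0$, a contradiction.

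\step2 \emph{Upper bound on the spread.} Fix $k_1\in\,]k^*,1[$, and let $T$ be as in Theorem~\ref{t:layer}(i). Let $x_n^{m}$ be the point where $z=J/2$, and let $x_n^\circ$ be the last point of $[a,x_n^m]$ where $P=\delta$. It exists by \eqref{HH} and \eqref{steep}. Let $x_n'$ be the first point of $[x_n^\circ,x_n^m]$ where $b\le-T\delta$, or $x_n^m$ if there is none.

Between $x_n^\circ$ and $x_n'$, \eqref{Pz} gives $dP/dz\le C\delta$. So $P(x_n')\to0$, and \eqref{steep} gives $z(x_n')\to0$. In particular $b(x_n')\le-T\delta$.

Let $x_n$ be the left endpoint of the connected component of $\{b\le-T\delta\}$ containing $x_n'$. By \eqref{HH}, this sequence is admissible. It satisfies $\beta(x_n)=-T$ and $b'(x_n)\le0$. Lemma~\ref{l:comp} yields an ancient limit with $\beta(0)=-T$. By the choice of $T$, its parameter is smaller than $k_1$. Thus
\begin{equation}\label{upper}
\limsup_{n\to\infty}k_n(x_n)\le k_1<1 .
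\end{equation}

\step3 \emph{Lower bound on the spread.} Since $k_n$ is increasing in $x$, Lemma~\ref{l:app} applies. Moreover $\hat x_n\le x_n$, $\beta(\hat x_n)=4$ and $b'(\hat x_n)\le0$. Any limit given by Lemma~\ref{l:comp} at $\hat x_n$ has $\beta\ge4$ for $y\le0$, so it is incoming. By Lemma~\ref{l:esc}, its parameter is at least $k^*$.

The points $\hat x_n$ do not depend on $k_1$. Letting $k_1\to k^*$ in \eqref{upper}, we obtain $k_n(\hat x_n)\to k^*$. With $\hat z=z_n(\hat x_n)$, this means
\begin{equation}\label{zhat}
\rho\,\hat z/\sigma^{2/3}\to\Gamma .
\end{equation}
Now \eqref{law1} follows from Lemma~\ref{l:app}.

\step4 We next show that, for each small $\eta>0$,
\begin{equation}\label{steep2}
P\ge c(\eta)\,\delta z\qquad\text{where }(1+\eta)\hat z\le z\le J-\eta .
\end{equation}
In step 2, choose $k_1<(1+\eta/2)k^*$, so that $z(x_n)\le(1+\eta/2)\hat z$. On $[x_n,x_n']$, \eqref{Pz} gives $P\ge T\delta\,(z-z(x_n))$. On $[x_n',x_n^m]$ we have $P\ge\delta$. Beyond $x_n^m$, use \eqref{steep}.

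\step5 \emph{The bankruptcy time.} Fix $\alpha>0$. Let $\kappa=\alpha\rho\hat z/J$ and $f(x)=E_x[e^{-\kappa T_b}]$. This function is nondecreasing, satisfies $0\le f\le1=f(x^*)$, and solves $\ve f''+bf'=\kappa f$. Hence $R=df/dz=f'/q$ satisfies
\begin{equation}\label{Req}
R'=\nu\,(g-R),\qquad\text{where}\quad \nu=\frac{\rho z}{P},\quad g=\frac{\alpha\hat z}{Jz}\,f .
\end{equation}
On $[x_0/4,x^*]$, \eqref{law1} gives $z\ge c\delta$, so $0\le g\le C$. For any subinterval $I$ we have $\int_IP\le C\delta^3$. By the Cauchy--Schwarz inequality, $\int_I\nu\ge c|I|^2\delta^{-2}$.

By \eqref{law1} and the mean value theorem, $R\le C/\delta$ at some point of $[x_0/4,x_0/2]$. Equation \eqref{Req} now has two consequences. First, $R\le C$ on $[x_0,x^*]$. Second, if $x_0\le x'<x$ and $x-x'$ stays away from zero, then $R(x)$ differs by $o(1)$ from a weighted mean of $g$ over $[x',x]$.

Let $x^-$ and $x^+$ be the points where $z=(1+\eta)\hat z$ and $z=J-\eta$. Both tend to $\bar x$. Write $\approx$ for equality up to an error that vanishes when first $n\to\infty$ and then $\eta\to0$.

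Since $R\le C$, we have $f\approx f(x_0)$ on $[x_0,x^-]$. On $[\bar x-\eta,x^-]$ we also have $z/\hat z\approx1$. Thus $R(x^-)\approx\alpha f(x_0)/J$. By \eqref{steep2},
\[
\int_{x^-}^{x^+}\nu\,dx=\int_{(1+\eta)\hat z}^{J-\eta}\frac{\rho z\ve}{P^2}\,dz\le C(\eta)\,\delta\,|\ln\delta|\to0 .
\]
So $R\approx\alpha f(x_0)/J$ throughout $[x^-,x^+]$. Integrating in $z$, we find $f(x^+)\approx(1+\alpha)f(x_0)$.

To the right of $x^+$ we have $g=O(\delta)$, so $R\to0$ uniformly on $[\bar x+\eta,x^*]$. Also $z(\bar x+\eta)\approx z(x^+)$. Hence $f(x^+)\approx1$, and
\[
E_{x_0}\big[\exp(-\alpha\rho\hat z\,T_b/J)\big]\to\frac1{1+\alpha}\qquad\text{for all }\alpha>0 .
\]
By \eqref{zhat} and the continuity theorem for Laplace transforms, this proves \eqref{law2}.
\end{proof}

\begin{corollary}\label{c:all}
Assume \textbf{(A)}, $r>\mu>0$, $x_B<x^*$ and $(r+\lambda)x_B\le1$. Let $\theta>0$ be small enough, and let $\bar x$ be the root of $V_B=W$. Then \eqref{law1} and \eqref{law2} hold, with $p_+=p_B(\bar x)$, for every sequence of equilibria with $\sigma_n\to0$.
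\end{corollary}

\begin{proof}
By Helly's theorem and Theorem~\ref{t:ceil}, every subsequence has a further subsequence to which Theorem~\ref{t:law} applies. The values of $\bar x$ and $p_+$ are always the same.
\end{proof}

\section{Multiplicity of solutions}

The system \eqref{lay} has the rest point $O_k=(k,\,k^2/2,\,1)$. We work with $k\in[0.755,\,0.79]$. In this range $k>k^*$, by Theorem~\ref{t:layer}, and $2k^3<1$. Let $T$ be given by Theorem~\ref{t:layer}(i) with $k_1=0.755$.

\begin{lemma}\label{l:osc}
For $k\in[0.755,\,0.79]$, the point $O_k$ is hyperbolic, and ancient solutions have the following properties.
\begin{itemize}
\item[(i)] There is a constant $C_0$ such that $(Q+d)'<0$ whenever $Q+d\ge C_0$.
\item[(ii)] A nonconstant solution never has $(d,Q)=(k^2/2,1)$, and does not tend to $O_k$ as $y\to+\infty$.
\item[(iii)] On a nonconstant solution which is defined and bounded on all of $\mathbb R$, the function $d-k^2/2$ changes sign.
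\end{itemize}
\end{lemma}

\begin{proof}
\step1 The derivative $(Q+d)'=k-1-(\beta-1)Q$ is negative when $\beta\ge1$. Let $N=Q+d+T\ge Q$. Then $N'\le(T+1)N$, so $N\ge cN(y)$ on $[y-2,y]$. Since $d'=N-1-(d+T)$, we get $d\ge cN(y)-C$ on $[y-1,y]$. As $\beta>-T$ and $\beta'=d-\beta^2/2$, this forces $\beta(y)\ge1$ when $N(y)$ is large. This proves (i).

\step2 The eigenvalues at $O_k$ solve $s(s+k)^2+1=0$. Since $2k^3<1$, the Routh--Hurwitz criterion shows that two have positive real part. The third is real, with $s<-k$. Its eigenvector $(1,\ s+k,\ s(s+k))$ has signs $(+,-,+)$.

So points of the stable manifold near $O_k$ are ordered with respect to $O_k$, in the sense of Lemma~\ref{l:order}. The same is true of points with $(d,Q)=(k^2/2,1)$. That lemma yields (ii).

\step3 Suppose $d\le k^2/2$ on $\mathbb R$. Backward boundedness gives $\beta\le k$. Then $Q'\ge k(1-Q)$, so $Q\ge1$.

Suppose instead $d\ge k^2/2$ on $\mathbb R$. If $\beta<k$ somewhere, then $\beta<0$ and $Q'\ge k$ near $-\infty$, which is impossible. So $\beta\ge k$, $Q'\le k(1-Q)$, and $Q\le1$.

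In both cases $d$ is monotone and bounded. Hence $Q\to1$, $Q'\to0$ and $\beta\to k$ as $y\to+\infty$. The solution tends to $O_k$, and (iii) follows from (ii).
\end{proof}

\begin{theorem}\label{t:many}
Assume \textbf{(A)}, $r>\mu>0$ and $0<(r-\mu)x^*<1$. There are $c,\sigma_0>0$ with the following property. For every $0<\sigma<\sigma_0$ there is a nonempty open set $\mathcal U_\sigma\subset\,]0,\infty[\,\times\,]0,1[$ such that, for $(B,\theta)\in\mathcal U_\sigma$, the game has at least $c\,\sigma^{-2/3}$ equilibria. As $\sigma\to0$, the sets $\mathcal U_\sigma$ converge to the point $(W(x^*),1)$.
\end{theorem}

\begin{proof}
Take $\bar x=x^*$ in the definitions of $\overline V$ and $\tau$, and in \eqref{scales}--\eqref{vars}.

\step1 \emph{A two-parameter family.} Since $\bar b\le(r-\mu)x$, \eqref{tau} gives $\overline V'(0+)=0$. Fix $a$ with $\overline V'(a)<L'(0)/4$, and let $v_0=\overline V(a)$. On $]0,a]$ we have $x\overline V'=r\overline V/(r-\mu)$.

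When $u=0$, the system \eqref{sys} is autonomous in $s=\ln x$:
\[
\frac{\sigma^2}2z_{ss}+Gz_s=\rho z,\qquad \frac{\sigma^2}2V_{ss}+GV_s=rV,\qquad G=\frac\rho{1-z}-\lambda-\mu+\frac{\sigma^2}2 .
\]
The first equation has a saddle at the origin. Take the branch of its unstable manifold with $z>0$. While $z$ and $\sigma$ are small, $r-\mu\le G<r-\sigma^2/2$. The Riccati equations for $z_s/z$ and $V_s/V$ then have the positively invariant intervals $[1,\rho/(r-\mu)]$ and $[1,r/(r-\mu)]$, respectively. Thus $z$ increases through all small values. There is also a positive solution $V$ for which $V_s/V$ stays in the second interval, down to $s=-\infty$.

Translate in $s$ and multiply $V$ by a constant. For small $\sigma$ we obtain solutions with $V(0)=0$, $p(0)=1$ and
\[
V(a)=v,\qquad k(a)=m\,e^{-\rho\tau(a)} .
\]
They depend continuously on $v$ near $v_0$ and on $m\in[0.76,\,0.78]$. On $]0,a]$ they satisfy $V'\le rv/((r-\mu)a)<pL'(0)$. So $u=0$ is indeed optimal, and they are monotone solutions of \eqref{sys}. We prolong them to the right of $a$.

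In steps 2--4, consider any sequence with $\sigma_n\to0$, $v_n\to v_0$ and $m_n\to m$. We pass to subsequences when needed.

\step2 \emph{Entry in the layer.} On $]0,a]$, the Riccati equation gives $xV'/V\to r/(r-\mu)$. With Lemma~\ref{l:reg}, this proves \eqref{HH}. By \eqref{hlim}, $k_n(x)\to me^{-\rho\tau(x)}$. Lemma~\ref{l:app} now gives
\[
k(\hat x_n)\to m,\qquad \beta(\hat x_n)=4,\qquad Q\le1/4\ \text{ on }[a,\hat x_n].
\]
In particular Lemma~\ref{l:comp} applies at $\hat x_n$.

\step3 \emph{Trapping.} Choose $C_1>\max\{C_0,4\}$ so that the limit of the entry values lies in
\[
\mathcal B=\{-T-1<\beta<C_1,\ \ d>-T-1,\ \ Q+d<C_1\}.
\]
Follow the solution from $\hat x_n$ as long as it stays in $\mathcal B$ and $k\le0.79$. Since $d$ is bounded, the second and fourth equations in \eqref{pert} give
\begin{equation}\label{len}
c\,\frac{k(x)-k(\hat x_n)}\delta-C\le\frac{x-\hat x_n}\ell\le C\,\frac{k(x)-k(\hat x_n)}\delta+C .
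\end{equation}
Thus $x-\hat x_n=O(\delta)$, and $a_i\to1$ uniformly. Together with step 2, this shows that every limit of translates centered at such points is an ancient solution.

At a first exit from $\mathcal B$, such a limit would reach $\partial\mathcal B$ from within $\overline{\mathcal B}$. Theorem~\ref{t:layer}(i) excludes the faces $\beta=-T-1$ and $d=-T-1$. Lemma~\ref{l:osc}(i) excludes the face $Q+d=C_1$. On the face $\beta=C_1$ one has $\beta'\le C_1-C_1^2/2<0$. Hence the solution stays in $\mathcal B$ up to the point $\tilde x_n$ where $k=0.79$.

\step4 \emph{Rotation.} We claim that
\[
\Psi=(Q-1)+i\,(d-k^2/2)
\]
stays away from zero on $[\hat x_n,\tilde x_n]$. Suppose $\Psi(x_n)\to0$. By Lemma~\ref{l:osc}(ii), the limit centered at $x_n$ is a rest point. At $\hat x_n$, the distance from $(\beta,d,Q)$ to $O_k$ exceeds $3$. Center instead at the last point before $x_n$ where this distance equals a small constant $\eta_0$. The new limit is ancient and nonconstant, and stays within $\eta_0$ of $O_k$ for all $y\ge0$. By hyperbolicity it tends to $O_k$, contradicting Lemma~\ref{l:osc}(ii).

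Next, there is $Y$ such that every subinterval of $[\hat x_n,\tilde x_n]$ of length $Y\ell$ contains a zero of $\mathrm{Im}\,\Psi$. Otherwise, centering at the midpoints of longer and longer intervals would contradict Lemma~\ref{l:osc}(iii).

Let $\vartheta$ be the continuous argument of $\Psi$ which lies in $]\pi/2,3\pi/2[$ on $[a,\hat x_n]$. On $[\hat x_n,\tilde x_n]$ we have $|\vartheta_y|\le C$ and $(\mathrm{Im}\,\Psi)_y=\mathrm{Re}\,\Psi+o(1)$. So $\vartheta$ crosses multiples of $\pi$ only upward. With \eqref{len}, this yields
\begin{equation}\label{rot}
c\,\frac{k(x)-k(\hat x_n)}\delta-C\le\vartheta(x)\le C\,\frac{k(x)-k(\hat x_n)}\delta+C .
\end{equation}

\step5 \emph{Shooting.} The sequence in steps 2--4 was arbitrary. Hence there are $\eta,\sigma_0>0$ such that those bounds hold, with uniform constants, for all $\sigma<\sigma_0$, $|v-v_0|\le\eta$ and $m\in[0.76,\,0.78]$. Given a small $\eta_1>0$, we can decrease $\eta$ and $\sigma_0$ so that also $|k(\hat x)-m|\le\eta_1/2$. Since $|\Psi|\ge c$, there is $e_0>0$ such that \eqref{rot} remains valid for the argument $\vartheta_e$ of $\Psi-ie$, whenever $|e|<e_0$.

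Fix $K\in\,]0.78,\,0.78+\eta_1[$ and $|e|<e_0$. On the rectangle
\[
|v-v_0|\le\eta,\qquad 0.76\le m\le0.78-\eta_1,
\]
let $X(v,m)$ be the point where $k=K$, and let $\Theta(v,m)=\vartheta_e(X)$. Both functions are continuous, because $q>0$ and $\Psi\ne ie$.

For $v=v_0-\eta$, the solution of \eqref{red} from $(a,v,1)$ stays in $\Omega$ on $[a,x^*]$. By Lemma~\ref{l:reg}, $b\ge c$ there. Since $\beta(\hat x)=4$, we get $X>\hat x>x^*$ for small $\sigma$.

For $v=v_0+\eta$, that solution meets $W$ at a point $x_v<x^*$. Lemma~\ref{l:touch} gives $\limsup_{\sigma\to0}\hat x\le x_v$, as in the proof of Lemma~\ref{l:app}. By \eqref{len}, $X<x^*$ for small $\sigma$.

By \eqref{rot}, $\Theta\ge c_1/\delta$ on the side $m=0.76$, with $c_1>0$ independent of $\eta_1$. On the opposite side $\Theta\le C\eta_1/\delta+C$. This is less than $c_1/(2\delta)$ if $\eta_1$ and $\sigma$ are small.

Let $j$ be an integer with $c_1/(2\delta)<j\pi<c_1/\delta$. Then $X-x^*$ has opposite signs on one pair of opposite sides, and $\Theta-j\pi$ has opposite signs on the other pair. By the Poincar\'e--Miranda theorem they have a common zero. The corresponding solution satisfies $k(x^*)=K$ and $d(x^*)=K^2/2+e$. It is therefore an equilibrium for the data
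\begin{equation}\label{data}
\theta=1-\frac{q_0\,\delta K}\rho,\qquad rB=L\big(u^\sharp(x^*,\theta)\big)-L_2\delta^2\Big(\frac{K^2}2+e\Big).
\end{equation}
These data do not depend on $j$, and different values of $j$ give different solutions. There are at least $c\,\sigma^{-2/3}$ such values. As $(K,e)$ varies, \eqref{data} describes the required open set $\mathcal U_\sigma$.
\end{proof}

\section{Concluding remarks}

When $\sigma=0$, a debt below the ceiling never leads to bankruptcy. At a regular ceiling, Theorem~\ref{t:law} shows that this description is valid only for times much shorter than $\sigma^{-2/3}$. To leading order, dividing the volatility by eight divides the spread only by four.

The growth of income is essential in our proofs. It makes the borrower reach the ceiling in finite time, as in \eqref{tau}, and all the scales in \eqref{scales} degenerate when $\mu=0$. We make no claim for $\mu\le0$, or for ceilings which are not regular. The constant $k^*$ is defined by a problem with no free data, but we have proved only that $0<k^*\le3/4$.

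The equilibria of Theorem~\ref{t:many} are distinguished by the oscillations of the bond price. In the equilibrium with index $j$, the slope $|p'|$ crosses the value $q_0$ at least $j-1$ times, in an interval of length $O(\sigma^{2/3})$ ending at $x^*$. Thus, for $r>\mu>0$, no choice of $L$ within \textbf{(A)} gives a bound on the number of equilibria which is uniform in $\sigma,B,\theta$. The sets $\mathcal U_\sigma$ move with $\sigma$, however. Our results do not decide whether the equilibrium is unique for small $\sigma$ in the setting of Corollary~\ref{c:all}. They show that all equilibria in that setting have, below the ceiling and to leading order, the same spread and the same law of the bankruptcy time.

\end{document}
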